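# On the Range of Local Invariance in Pooled Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cell that pools the responses of a template over a bounded window is exactly invariant to small translations if the response vanishes near the edge of the window. Anselmi, Rosasco and Poggio proved this and asked when such localization is also necessary. We study their CDF representation for planar translations, with the unit disc as window. For every $R<1$ we construct a smooth image and template that are invariant to all shifts shorter than $R$ without being localized. The value $1$ is optimal: if the image or the template has bounded variation, invariance to all shifts shorter than $1$ forces the response to be constant on the whole field of view. For arbitrary square integrable images and templates the same holds with $4$ in place of $1$. For Gabor templates it holds with any positive range.

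## 1 Introduction

This paper asks how much invariance a pooling unit can have when it observes only part of a group. In [4, Section 5], an image $I$ is described by averages of $\eta(\langle I,gt\rangle)$ over a window of transformations $g$, where $t$ is a template and $\eta$ a nonlinearity. Theorem 7 there shows that these averages are locally invariant under a *localization condition*, which goes back to [3]. Remark 6 asks when the condition is necessary.

Localization limits the range of invariance, since the object must stay inside the window. If $\eta(\langle I,gt\rangle)$ is assumed in advance to be nonnegative and supported in the window, necessity follows from positivity. In general, however, what enters the window can cancel what leaves it. A small receptive field might then be invariant to large displacements.

For linear pooling this does happen. A plane wave of suitable frequency has integral zero over every unit disc [7]. The classical way to exclude such examples is to use two radii $r_1,r_2$ with a suitable ratio, on a domain of radius greater than $r_1+r_2$ [6]. The representation of [4] instead uses one radius and all thresholds. Work on the stability of pooling, from [12] to [11], bounds how much a representation changes but does not decide when the change is zero. Closest to our setting is a question of Banakh and Protasov [5] about sets that bisect every unit disc. We know of no earlier bound on the range over which the histogram of a function on a moving disc can stay constant.

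Our results are summarized below. The window has radius $1$, and $R$ is the range of invariance.

| Response | Range | Conclusion |
|---|---|---|
| smooth | any $R<1$ | localization is not necessary (Theorem 1) |
| arbitrary $I,t\in L^2$ | $R\ge4$ | constant on the field of view (Theorem 2) |
| locally of bounded variation | $R\ge1$ | constant on the field of view (Theorem 3) |
| real analytic | any $R>0$ | identically zero (Theorem 4) |

So the hypothesis of [4, Theorem 7] is not necessary, but for responses of bounded variation the range it gives cannot be improved.

The use of analytic wave front sets for transforms over circles is due to Quinto and collaborators [14, 1], and cancellation between antipodal singularities is analysed in [16]. Our Lemma 1 is a form of this known principle. The new part is to show that level sets are too rigid to produce the cancellation. We also borrow the use of Moore's triod theorem for level sets, as in [2].

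Section 2 gives the definitions and Section 3 the example. Section 4 passes from histograms to singularities. Sections 5, 6 and 7 prove the three bounds, and Section 8 discusses what remains open.

## 2 Local Invariance and Localization

Images and templates are real functions in $L^2(\mathbb R^2)$, with $\|t\|=1$, and $T_x$ is translation by $x$. We write $B(a)$ for the open unit disc centred at $a$ and $C(a)$ for its boundary. We set $B=B(0)$ and $D_r=\{|x|<r\}$.

The *response* of $I$ to $t$ is
$$f(x)=\langle I,T_xt\rangle .$$
It is continuous and tends to zero at infinity. The CDF representation of [4, Section 5.2] on the window $B(a)$ is
$$\mu_a(b)=|\{x\in B(a): f(x)\le b\}|,\qquad b\in\mathbb R .$$
Translating the image by $-a$ replaces $\mu_0$ by $\mu_a$.

**Definition 1 (Range of Invariance).** The response is *$R$-invariant* if $\mu_a=\mu_0$ for all $a\in D_R$.

Equivalently, $\int_{B(a)}\eta(f)$ is constant on $D_R$ for every smooth $\eta$. The windows cover the field of view $D_{R+1}$, and their edges sweep the set
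$$A_R=\{x: 1-R<|x|<1+R\}.$$

**Definition 2 (Localization).** The response is *$R$-localized* if it is constant on $A_R$.

This is the weakest form of the condition in [4], with any constant allowed in place of zero. It implies $R$-invariance. A localized response can be nonconstant on the field of view only if $R<1$.

We will use one simple observation. If an $R$-invariant response is constant on $B$, then every $\mu_a$ comes from the same point mass, so the response is constant on $D_{R+1}$.

**Remark 1 (Shape of the Window).** All results extend to elliptical windows by a linear change of variables. The bounds fail for squares. The function $\cos 2\pi x_1$, cut off far away, has the same histogram on translates of the unit square over as large a range as we like.

## 3 Invariance without Localization

The example rests on one geometric fact: the two intersection points of two unit circles have the same sum as the two centres.

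**Theorem 1.** *For every $0<R<1$ there are $I,t\in\bigcap_kH^k(\mathbb R^2)$ whose response is $R$-invariant and is nonconstant on every circle $C(a)$, $a\in D_R$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For $x=re^{i\theta}$ with $0<r<2$, the two unit circles through $0$ and $x$ have centres
$$p_\pm(x)=e^{i(\theta\pm\arccos(r/2))}.$$
On $A_R$ the angle between $p_+$ and $p_-$ lies in $[2\delta,\pi-2\delta]$ for some $\delta>0$. Choose a nonzero smooth function $\varphi$ on the unit circle, with $\varphi(-c)=\varphi(c)$, supported at angular distance less than $\delta$ from $\{1,-1\}$. Let $f\in C_c^\infty(\mathbb R^2)$ satisfy
$$f=\varphi(p_+)+\varphi(p_-)\quad\text{on }A_R .$$
At each point of $A_R$, at most one of the two terms is nonzero.

Fix $a\in D_R$ and let $|c|=1$. Since $0<|a-c|<2$, the circles $C(a)$ and $C(c)$ cross transversally at two points. The points $0$ and $2c$ divide $C(c)$ into the half circles $\{p_+=c\}$ and $\{p_-=c\}$. As $0$ is inside $C(a)$ and $2c$ is outside, each half contains exactly one crossing, which we call $x_\pm(c)$.

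Thus $p_\pm:C(a)\to C(0)$ are diffeomorphisms with inverses $x_\pm$. They preserve orientation, being homotopic to $x/|x|$. Moreover
$$x_+(c)+x_-(c)=a+c .$$
For smooth $\eta$ with $\eta(0)=0$, we have $\eta(f)=\eta(\varphi(p_+))+\eta(\varphi(p_-))$ on $C(a)$. Hence
$$\nabla_a\!\int_{B(a)}\!\eta(f)=-i\oint_{C(a)}\!\eta(f)\,dx=-i\oint_{C(0)}\!\eta(\varphi(c))\,d(x_++x_-)=-i\oint_{C(0)}\!\eta(\varphi(c))\,dc .$$
The last integral vanishes because $\varphi$ is even, so $f$ is $R$-invariant.

On $C(a)$ the function $f$ takes all nonzero values of $\varphi$, so it is nonconstant there. Finally, let $\hat t=\beta|\hat f|^{1/2}$, with $\beta>0$ chosen so that $\|t\|=1$. Let $\hat I=\hat f/\hat t$, with $0/0=0$. Both transforms decay rapidly, both functions are real, and their response is $f$. ∎

## 4 From Histograms to Singularities

We now turn to bounds on the range. For $b\ne0$, one of the sets $\{f>b\}$ and $\{f<b\}$ is bounded. Call it $E_b$. If $f$ is $R$-invariant, then $E=E_b$ satisfies the following assumption, which is in force in all the lemmas below.

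**Assumption 1.** The set $E$ is bounded and measurable, $u=1_E$, and $V=1_B*u$ is constant on $D_R$.

We write $K$ for the support of the distribution $\nabla u$. Off $K$ we take $u$ to be locally constant. For $E=E_b$ we have $K\subset\{f=b\}$.

### 4.1 Wave Front Sets

We write $WF$ and $WF_A$ for the smooth and analytic wave front sets. Their elements are pairs $(x,m)$ with $m$ a unit vector. We recall four facts from [10, Sections 8.1–8.5]. The first three hold in both the smooth and the analytic category.

- **(W1)** The wave front set of $w$ is closed and projects onto the singular support of $w$. It is symmetric under $m\mapsto-m$ if $w$ is real. Differentiation and multiplication by a smooth (analytic) function do not enlarge it. For a constant jump across an analytic arc, it consists of the normals to the arc. On the line, the boundary value of a holomorphic function in the upper half plane has only positive directions.
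- **(W2)** Let $w$ have compact support. If $(a,m)$ is in the wave front set of $k*w$, then $a=x+q$ with $(x,m)$ in that of $k$ and $(q,m)$ in that of $w$. For $k=1_B$ this forces $q=a\pm m$.
- **(W3)** Wave front sets pull back under analytic submersions. Suppose $w(s,y)$ is integrated in $y$, either over a circle or with compact support in $y$. The integral can be singular at $s$ in direction $\sigma$ only if $w$ is singular at some $(s,y)$ in direction $(\sigma,0)$.
- **(W4)** If a real $C^2$ function $\psi$ has a local extremum on $\operatorname{supp}w$ at $x$, and $\nabla\psi(x)\neq0$, then $(x,\pm\nabla\psi/|\nabla\psi|)\in WF_A(w)$.

The last fact is the microlocal Holmgren theorem [10, Theorem 8.5.6]. Applying it to the derivatives of $u$, we may use it with $K$ as the support and $WF_A(u)$ in the conclusion.

### 4.2 Antipodal Points

**Lemma 1.** *If $(x,m)\in WF_A(u)$ and $x-m\in D_R$, then $(x-2m,m)\in WF_A(u)$. In particular $x-2m\in K$.*

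*Proof.* Put $\lambda=|\xi|$. Splitting $J_1$ into Hankel functions gives
$$\widehat{1_B}(\xi)=2\pi J_1(\lambda)/\lambda=e^{i\lambda}\alpha_+(\lambda)+e^{-i\lambda}\alpha_-(\lambda).$$
Here $\alpha_\pm$ are holomorphic for $\operatorname{Re}\lambda>0$ and asymptotic there to nonzero multiples of $\lambda^{-3/2}$. So for $\lambda\geq\lambda_0$, with $\lambda_0$ large,
$$\hat u=e^{-i\lambda}\alpha_+^{-1}\hat V-e^{-2i\lambda}\alpha_-\alpha_+^{-1}\hat u .$$
Up to an entire function, this says that $u=k_1*V-k_2*u$, where
$$k_j(x)=\int_{|\omega|=1}g_j(x\cdot\omega-j)\,d\omega,\qquad g_j(z)=\int_{\lambda_0}^\infty e^{i\lambda z}\sigma_j(\lambda)\,d\lambda .$$
The functions $\sigma_j$ are holomorphic and of polynomial growth for $\operatorname{Re}\lambda\ge\lambda_0$.

Each $g_j$ is a boundary value from the upper half plane. Rotating the ray of integration shows that it is analytic on $\mathbb R\setminus\{0\}$. By (W1) and (W3), $WF_A(k_j)\subset\{(j\omega,\omega):|\omega|=1\}$. Since $V$ is analytic at $x-m$, the claim follows from (W2). ∎

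Call $x$ *full* if $(x,m)\in WF_A(u)$ for every $m$. Lemma 1 gives
$$x\text{ full}\quad\Longrightarrow\quad \{x+2m:\ |m|=1,\ x+m\in D_R\}\subset K. \tag{1}$$

## 5 A Bound for All Images and Templates

A general response is only continuous, and all of its level sets may be fractal. We proceed in three steps.

1. Two antipodal points of $K$ cannot be exposed from the same side by concentric circles.
2. A typical level set is locally a stack of disjoint Lipschitz graphs.
3. Such a stack always contains a pair of the forbidden kind.

### 5.1 Extremal Pairs

**Lemma 2.** *Let $x_1,x_2\in K$ lie on a ray from $z$, at distances $\rho>0$ and $\rho+2$, with midpoint in $D_R$. Then they are not both strict local minima of $|\cdot-z|$ on $K$, and they are not both strict local maxima.*

*Proof.* Take $z$ as the origin of polar coordinates, and suppose both points are minima. Let $N_j$ be a small disc around $x_j$. On $N_j\cap\{|q|<|x_j|\}$, the function $u$ equals a constant $c_j$. Put $u_j=(u-c_j)1_{N_j}$. Then $u_j$ has constant sign, and its support meets $\{|q|\le|x_j|\}$ exactly at $x_j$. Define
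$$F(r)=\int_0^{2\pi}\big(1_B*(u_1+u_2)\big)(re^{i\theta})\,d\theta,\qquad r_0=\rho+1 .$$

By (W2), a radial singularity of the integrand on the circle $r=r_0$ can occur only at the midpoint of $x_1$ and $x_2$. None occurs there either. Indeed the integrand equals $V-1_B*(u-u_1-u_2)$, and $u-u_1-u_2$ is constant near each $x_j$. By (W3), $F$ is analytic at $r_0$.

For $r$ slightly less than $r_0$, the windows miss the support of $u_2$, so
$$F(r)=\int u_1(q)\,2\arccos\frac{r^2+|q|^2-1}{2r|q|}\,dq=\int u_1(q)\sqrt{1+|q|-r}\;c(r,|q|)\,dq .$$
Here $c$ is holomorphic near $(r_0,\rho)$ and positive at real arguments. The last integral is holomorphic in an upper half disc around $r_0$ and continuous up to the real axis. It therefore agrees there with the extension of $F$. At real $r>r_0$ its imaginary part is
$$-\int u_1(q)\,(r-1-|q|)_+^{1/2}\,c(r,|q|)\,dq\ne0 .$$
This is impossible, since $F$ is real.

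For two maxima, start from $r>r_0$, where the windows miss the support of $u_1$. The same argument then applies to $u_2$, with the factor $\sqrt{1+r-|q|}$. ∎

### 5.2 Leaves

A *triod* is a union of three arcs that share one endpoint and are otherwise disjoint.

**Lemma 3.** *Suppose $K$ is nowhere dense and contains no triod, and let $x\in K$ be a point that is not full. For an open set of orthonormal coordinates $(s,y)$ centred at $x$, the following hold near $x$.*

*(a) The set $K$ is a union of disjoint Lipschitz graphs $y=\gamma(s)$ over a common interval, called leaves. They depend continuously on the height $\gamma(0)$, and the heights form a closed nowhere dense set. In particular, each connected subset of $K$ lies in one leaf.*

*(b) If a $C^2$ function $\psi$ has a local extremum along a leaf at $q$, and $\nabla\psi(q)\neq0$, then $(q,\nabla\psi/|\nabla\psi|)\in WF_A(u)$.*

*Proof.* (a) Take the $s$-axis in any direction that $WF_A(u)$ omits at $x$. By (W4) there is $L$ such that, near $x$, no function with gradient of the form $(\pm1,\sigma)$, $|\sigma|\le1/L$, has a local extremum on $K$.

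Let $(s_0,y_0)\in K$ be near $x$ and let $h>0$ be small. We claim that $K$ meets the segment $\{s_0+h\}\times[y_0-Lh,y_0+Lh]$. If it does not, maximize
$$\psi=s-s_0-L^{-1}\sqrt{(y-y_0)^2+\varepsilon^2}$$
over the compact set $K\cap\{s\le s_0+h,\ \psi\ge-\varepsilon/L\}$. For small $\varepsilon$ this set misses the line $s=s_0+h$. The maximum is then a local maximum on $K$, which was excluded. The same argument works to the left.

Iterate the claim, let $h\to0$, and apply the Arzelà–Ascoli theorem. Through each point of $K$ near $x$ we obtain an $L$-Lipschitz graph contained in $K$, over a fixed open interval. Two distinct graphs that meet would contain a triod, so the graphs are disjoint. Compactness and uniqueness give continuous dependence on the height. An interval of heights would give $K$ an interior point.

(b) We have $\partial_y\psi(q)\ne0$, since otherwise $\psi$ would be strictly monotone along the leaf near $q$. We may assume that $\partial_y\psi>0$ and that the extremum is a minimum. After adding $|\cdot-q|^2$, it is strict.

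If no leaves accumulate on this one from below, then $q$ is a local minimum on $K$ and (W4) applies. Otherwise, by (a), the leaf is a limit of leaves on which none accumulate from below. These carry local minima of $\psi$ on $K$ that converge to $q$. Now use (W4) and the closedness of $WF_A(u)$. ∎

### 5.3 The Bound

**Theorem 2.** *Let $I,t\in L^2(\mathbb R^2)$. If their response is $R$-invariant with $R\ge4$, then it is constant on $D_{R+1}$.*

*Proof.* Otherwise $f$ takes an interval of values on $B$. Discard $b=0$ and the following three countable sets of values:

- the local extreme values of $f$;
- the values whose level set contains a circle of radius $2$, which are countable because two such circles with nearby centres meet;
- the values whose level set contains a triod, which are countable because every family of disjoint triods in the plane is countable [13].

Take a remaining value $b\in f(B)$ and let $E=E_b$. Then $K=\{f=b\}$ is nowhere dense. By (1), no point of $D_3$ is full. Lemma 3 therefore applies throughout $D_3$.

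*Step 1: a leaf and its normals.* By Lemma 3(a), there is a leaf $\gamma\subset B$ with no point of $K$ immediately below it. Let $\partial\gamma(s)$ be the set of limits of slopes of chords whose endpoints tend to $(s,\gamma(s))$. This is the Clarke derivative: a compact interval, upper semicontinuous in $s$. Let $\Lambda$ be the set of pairs $(q,m)$, where $q=(s,\gamma(s))$ and $m$ is the upward unit normal to a slope in $\partial\gamma(s)$. The part of $\Lambda$ over any interval is connected.

We claim that $\Lambda\subset WF_A(u)$. If $p$ is interior to $\partial\gamma(s_0)$, then $\gamma(s)-ps$ is not monotone near $s_0$, so it has local extrema arbitrarily close to $s_0$. If $\partial\gamma(s_0)=\{p\}$, then parabolas touch $\gamma$ at points arbitrarily close to $s_0$, with slopes tending to $p$. In both cases the claim follows from Lemma 3(b) and closedness. Lemma 1 now gives
$$\Lambda^\pm:=\{q\pm2m:(q,m)\in\Lambda\}\subset K\cap D_3 .$$

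Next, $\partial\gamma$ is a singleton somewhere. Otherwise, by Baire's theorem, it contains a fixed neighbourhood of some slope $p$ throughout a subinterval. There $\gamma$ has arbitrarily short chords of slope $p$. The endpoints of such a chord contribute two arcs of radius $2$ to $\Lambda^+$. These arcs cross, which gives a triod.

Restrict $\gamma$ to a short closed arc around a point with a single normal $m_0$. Then $\Lambda^\pm$ are small and connected, so they lie in leaves $\gamma^\pm$.

*Step 2: a dichotomy.* Choose the coordinates of Lemma 3 for $\gamma^+$ so that $m_0$ has positive $y$-component. After shrinking, $\gamma$ is also a Lipschitz graph in these coordinates, with the same $\Lambda$ and with no point of $K$ immediately below it. Let $X(q,m)$ be the abscissa of $q+2m$, and put
$$\Phi_X(s)=\gamma(s)+\sqrt{4-(X-s)^2}.$$
We have $0\in\partial\Phi_X(s)$ exactly when $X=X(q,m)$ for some $(q,m)\in\Lambda$ over $s$. In that case $q+2m=(X,\Phi_X(s))$.

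All critical values of $\Phi_X$ therefore equal $\gamma^+(X)$, and so $\Phi_X$ is constant between any two critical points. If this happens on a nontrivial interval, restrict $\gamma$ to a closed arc inside it. That arc is circular and satisfies (B) below.

Otherwise $X$ is injective on $\Lambda$, hence a homeomorphism onto an interval. Then $s$ is a continuous function of $X$ with connected fibres, so it is monotone. Since $\Phi_X'(s)$ increases with $X$, the critical point of $\Phi_X$ is either always its maximum or always its minimum. Geometrically, one of the following holds.

- **(A)** Every point of $\Lambda^+$ is at distance at least $2$ from $\gamma$.
- **(B)** The arc $\gamma$ lies in the closed disc of radius $2$ around every point of $\Lambda^+$.

*Step 3: an extremal pair.* In case (A), touch $\gamma$ from below at a single interior point $x$ by a small disc, with centre $z=x-\rho m$. Then $(x,m)\in\Lambda$, and $x$ is a strict local minimum of $d=|\cdot-z|$ on $K$. The set $\Lambda^+$ is a neighbourhood of $x'=x+2m$ in $\gamma^+$. The segment from $z$ to any point of $\Lambda^+$ near $x'$ crosses $\gamma$. Its length is therefore at least $\rho+2$, with equality only at $x'$. So $x'$ is a strict local minimum of $d$ along its leaf.

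In case (B), take $(x,m)\in\Lambda$ with $x$ interior, and put $z=x+3m$. Then $x$ is a strict local maximum of $d=|\cdot-z|$ on $K$. The graph $\gamma$ is convex, so $\Lambda$ is an arc on which $(q,n)\mapsto q-2n$ is injective. Hence $\Lambda^-$ is a neighbourhood of $x'=x-2m$ in $\gamma^-$. By the triangle inequality, $x'$ is a strict local maximum of $d$ along its leaf.

It remains to pass from the leaf of $x'$ to $K$. Consider case (A). As in Lemma 3(b), $d$ is strictly monotone in $y$ near $x'$. Suppose leaves accumulate from the side on which $d$ is smaller. They carry local minima $q_k\to x'$ of $d$, with $d(q_k)<\rho+2$. By Lemmas 3(b) and 1, moving $q_k$ a distance $2$ towards $z$ gives points of $K$ that converge to $x$ and have $d<\rho$. This contradicts the choice of $x$. So $x'$ is a strict local minimum on $K$. Case (B) is the same with the inequalities reversed.

In both cases the pair $x,x'$ contradicts Lemma 2. ∎

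## 6 The Sharp Bound

For level sets of finite length we can compare the strengths of antipodal singularities, as well as their positions. This reduces the range from $4$ to $1$. In the lemmas of this section, $R\le1$ and $K$ has locally finite length (one-dimensional Hausdorff measure) in $A_R$. Then $u$ has locally bounded variation in $A_R$ [9, 4.5.11].

### 6.1 Regularity via Moments

**Lemma 4.** *If $x\in A_R$ is not full, then in suitable coordinates near $x$,*
$$u(s,y)=c+\sum_{i=1}^N\varepsilon_i1_{\{y>\gamma_i(s)\}}\quad\text{a.e.}, \tag{2}$$
*where the $\gamma_i$ are distinct analytic functions and the signs $\varepsilon_i=\pm1$ are constant.*

*Proof.* Near $x$ the set $K$ has area zero. We can therefore choose the $s$-axis in an omitted direction so that the $y$-axis meets $K$ in a null set near $x$. Then there is a box around $x$ whose horizontal sides miss $K$ and over which the $s$-direction is omitted. By (W3), the moments over this box,
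$$M_k(s)=\int y^k\,\partial_yu(s,y)\,dy,$$
are all analytic on the same interval.

Since $K$ has finite length, for almost every $s$ the slice $\partial_yu(s,\cdot)$ is a sum of finitely many point masses of weight $\pm1$. Their number is the rank of the Hankel matrix $(M_{j+k}(s))_{j,k\ge0}$. Some value $N$ occurs on a set of positive measure. On that set all minors of order $N+1$ vanish, while the leading minor of order $N$ is, up to sign, a nonzero squared Vandermonde determinant. By analyticity the rank is $N$ almost everywhere.

Consider the monic polynomial $\sum_kq_k(s)y^k$ whose roots are the $N$ positions. As in Prony's method, its coefficients are determined by $\sum_kq_kM_{j+k}=0$ for $0\le j<N$. They are thus meromorphic in $s$. They are also bounded, hence analytic.

Rellich's theorem [15] says that the roots of a monic polynomial with only real roots, whose coefficients are analytic in one real parameter, can be labelled analytically. Call them $\gamma_i$. The weights solve a Vandermonde system, so they are meromorphic. Since they take the values $\pm1$, they are constant. ∎

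Call a point *regular* if $K$ near it is a single analytic arc. Wherever (2) holds, the other points of $K$ are isolated.

### 6.2 Tangencies

Let an analytic arc have unit normal $m$ at $x$. We sign its curvature $\kappa$ so that $C(x-m)$ has $\kappa=1$. In tangent and normal coordinates at $x$, the arc and the circle $C(x-m+hm)$ are
$$y=-\tfrac12\kappa s^2+O(s^3),\qquad y=h-\tfrac12s^2+O(s^4).$$
Suppose $\kappa\ne1$. For small $h\neq0$ the two curves meet near $x$ exactly when $h/(1-\kappa)>0$. They then cross at
$$s=\pm\sqrt{2h/(1-\kappa)}+O(h). \tag{3}$$

Let $x$ be a regular point of $K$, and let $\psi$ be a cutoff of small support that equals $1$ near $x$. Then $(1_B*\psi u)(x-m+hm)$ is a smooth function of $h$, plus or minus the area of the lens between the crossings. On the side where the lens exists, its area is
$$\tfrac{4\sqrt2}{3}\,|1-\kappa|^{-1/2}|h|^{3/2}(1+o(1)). \tag{4}$$

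Finally, along the parallel arc $x'=x-2m$ we have $dx'=(1-2\kappa)\,dx$. If $\kappa\ne1/2$, its curvature $\kappa'$ with respect to $-m$ therefore satisfies
$$1-\kappa'=\frac{\kappa-1}{2\kappa-1}. \tag{5}$$

**Lemma 5.** *No point of $A_R$ is full. If $x$ is a regular point with unit normal $m$, and $x-m\in D_R$, then $\kappa=1$.*

*Proof. Step 1: no regular arc with $x-m\in D_R$ has $\kappa\equiv1/2$.* Such an arc has the form $\{o+2m\}$ with $o\in A_R$. Choose a nonzero smooth function $\chi\ge0$ on the unit circle, supported in a short interval of these $m$. For $r$ near $1$, put
$$\mathcal Ag(r)=\int g(o+rm)\chi(m)\,dm .$$
Let $\psi_1$ be a standard cutoff of radius $\varepsilon$ around $o$. Let $\psi_2$ equal $1$ near $o+2\operatorname{supp}\chi$, with support in a region where $K$ is just the arc. Put $V_j=1_B*\psi_ju$. By (W2) and (W3), $\mathcal A(V-V_1-V_2)$ is smooth near $r=1$. Hence so is $\mathcal AV_1+\mathcal AV_2$.

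By (4), $\mathcal AV_2$ is a smooth function plus a nonzero multiple of $(r-1)_+^{3/2}(1+o(1))$. Taking third forward differences gives
$$\liminf_{h\downarrow0}h^{-2}\|\Delta_h^3\mathcal AV_1\|_{L^2(1-3h,\,1-2h)}\ge c>0, \tag{6}$$
with $c$ independent of $\varepsilon$.

On the other hand, $\mathcal A$ is bounded on $L^2$ and on $H^3$, hence on the interpolation space $B^2_{2,\infty}$ [8, Chapter 6]. Since $|\widehat{1_B}(\xi)|\le C(1+|\xi|)^{-3/2}$, we obtain
$$h^{-2}\|\Delta_h^3\mathcal AV_1\|_2\le C\|V_1\|_{B^2_{2,\infty}}\le C\|\psi_1u\|_{B^{1/2}_{2,\infty}}\le C\|\psi_1u\|_{BV}^{1/2}.$$
The last step uses $\|T_vw-w\|_2^2\le|v|\,|\nabla w|(\mathbb R^2)$ for $0\le w\le1$. The right side tends to $0$ with $\varepsilon$, because $|\nabla u|$ has no atoms. This contradicts (6).

*Step 2: no point is full.* Suppose $x\in A_R$ is full. By (1), $K$ contains a closed arc of points $x+2m$ with $x+m\in D_R$. Suppose infinitely many of these were full. Then (1) would give arcs of a fixed length through $x$, on infinitely many distinct circles, all contained in $K$. This contradicts finite length. So some point of the arc is not full. By Lemma 4 a subarc is regular, contradicting Step 1.

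*Step 3: the curvature is $1$.* Suppose $\kappa\neq1$ at $x$. By Step 1 we may move $x$ slightly so that $\kappa\notin\{1/2,1\}$. By Lemma 1 the parallel arc lies in $K$. By Step 2 and Lemma 4, we may also assume that $x'=x-2m$ is regular. By (5), $\kappa'\neq1$.

Let $a=x-m$. Take small cutoffs $\psi,\psi'$ at $x,x'$, and put $G=1_B*(\psi u+\psi'u)$. By (W2), the only possible directions of $WF(G)$ at $a$ are $\pm m$. These are absent too, since $G=V-1_B*((1-\psi-\psi')u)$. So $G$ is smooth at $a$.

The two terms (4) in $G(a+hm)$ must therefore cancel. The normal displacement is $h$ at $x$ and $-h$ at $x'$, so cancellation requires $1-\kappa'=\kappa-1$. By (5) this gives $\kappa=1$, a contradiction. ∎

### 6.3 A Maximum Principle

We call $\{|x|\le1-R\}$ the *core*. It is the part of the plane common to all the windows.

**Lemma 6.** *If $K$ misses the core, then it misses $D_{R+1}$.*

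*Proof.* Otherwise a point $x\in K$ nearest to the origin lies in $A_R$. By Lemmas 4 and 5, an analytic arc of $K$ passes through $x$. Its normal there is $m=x/|x|$, and $a=x-m$ lies in $D_R$. Lemma 5, applied at nearby regular points, shows that the arc lies on $C(a)$.

Formula (2) holds near every point of $C(a)\subset A_R$. By analytic continuation, all of $C(a)$ lies in $K$, and $u$ has the same jump across it everywhere. So for a suitable sign, $w=u\pm1_{B(a)}$ is locally constant near all but finitely many points of $C(a)$.

The gradient of $1_B*w$ at $a'$ is $\int_{|\omega|=1}w(a'+\omega)\,\omega\,d\omega$, which is continuous at $a'=a$. Thus $1_B*w$ is differentiable at $a$. However,
$$(1_B*1_{B(a)})(a+v)=\pi-2|v|+O(|v|^3)$$
is not differentiable at $v=0$. Then $V$ is not differentiable at $a$, contradicting Assumption 1. ∎

The response has locally bounded variation as soon as one of $I,t$ belongs to $BV$ or to $H^1$. The other may be any function in $L^2$.

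**Theorem 3.** *Let $f$ be an $R$-invariant response of locally bounded variation. If $R\le1$, every value that $f$ takes on $D_{R+1}$ is already taken on the core. If $R\ge1$, then $f$ is constant on $D_{R+1}$.*

*Proof.* Let $R\leq1$. If the first claim fails, there is an interval of values $b$ that $f$ does not take on the core, and for which $f-b$ changes sign in $D_{R+1}$. For a continuous function of locally bounded variation, almost every level set has locally finite length, by the coarea formula [9, 4.5.9]. Choose such a level $b\ne0$ in the interval. For $E=E_b$, the set $K$ meets $D_{R+1}$ and misses the core. This contradicts Lemma 6.

For $R=1$ the core is a point, so $f$ is constant on $B$. The second claim follows from the observation in Section 2. ∎

Theorem 1 shows that the threshold $R=1$ is sharp.

**Remark 2 (Range versus Contrast).** If $t\in H^1$, then $f$ is Lipschitz with constant $\|I\|\,\|\nabla t\|$. By Theorem 3, for $R\le1$ the histogram of an $R$-invariant response is supported in an interval of length at most $2(1-R)\|I\|\,\|\nabla t\|$. This holds whether or not the response is localized.

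## 7 Further Developments: Analytic Templates

If $t$ is a Gabor function or is band limited, the response of every image is real analytic. In that case localization is necessary at every range, and it holds only trivially. The proof continues an area function up to a tangency, in the spirit of Newton's lemma on ovals.

**Theorem 4.** *A real analytic response that is $R$-invariant for some $R>0$ is identically zero.*

*Proof.* Suppose $f\not\equiv0$. Since $f$ is analytic and tends to zero, it is nonconstant on $A_R$. Nearby unit circles meet, so $f$ is nonconstant on some $C(a)$ with $a\in D_R$.

Choose a regular value $b\neq0$ strictly between the extremes of $f$ on this circle, such that $\Gamma=\{f=b\}$ contains no circle of rational radius. The last requirement excludes only countably many values. Then $\Gamma$ is a finite union of closed analytic curves. For either choice of normal, it has only finitely many points at which
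$$|2\kappa-1|\in\{0,\tfrac14,1,4\}. \tag{7}$$

Let $\Sigma$ be the set of centres $x-m$ of unit circles tangent to $\Gamma$. It is a finite union of analytically parametrized closed curves. They are immersed, with normal $m$, wherever $\kappa\ne1$. The pairs of parameters with the same image form a compact analytic set, which has finitely many isolated points. So outside a finite set $Z\subset\Sigma$, no tangency satisfies (7), and all branches of $\Sigma$ through a point coincide locally. A circle centred in $\Sigma\setminus Z$ thus has either one tangency, or two antipodal tangencies on parallel arcs.

Choose $a_0\in D_R\setminus\Sigma$ such that $C(a_0)$ meets $\Gamma$. For $a$ near $a_0$, let $x_i(a)$ be the crossings. Let $\varepsilon_i$ be the sign of the derivative of $f$ along the circle at $x_i$. For $E=E_b$, the identity $0=\nabla V=-i\oint u\,dx$ reads
$$\sum_i\varepsilon_ix_i(a)=0. \tag{8}$$

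Take a ray from $a_0$ that misses $Z$ and is transversal to $\Sigma$. Continue the $x_i$ analytically along it, ignoring any new crossings that appear. They remain distinct, and (8) persists even outside $D_R$. Since $\Gamma$ is compact, there is a first point of the ray at which some $x_i$ tends to a tangency.

Let $N\in\{1,2\}$ of the $x_i$ tend to that tangency, and let $N'\in\{0,1,2\}$ tend to an antipodal tangency. The two crossings in (3) have opposite signs $\varepsilon_i$, so they contribute equal terms of order $|h|^{1/2}$ to (8). The crossings that stay transversal move by $O(h)$. Hence $N'\ne0$ and
$$N|1-\kappa|^{-1/2}=N'|1-\kappa'|^{-1/2}.$$
By (5), $|2\kappa-1|=(N/N')^2$. This is a case of (7), which was excluded. ∎

The Fourier transform of a Gabor function vanishes only on a null set. So with a Gabor template and a circular window, no nonzero image in $L^2$ is exactly invariant on any open set of shifts.

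## 8 Discussion

Cancellation along the edge of a circular receptive field can replace localization. For responses of bounded variation it cannot extend the range that localization gives, and for no square integrable image and template can it reach four times that range. We close with three remarks.

*What is not settled.* When neither $I$ nor $t$ has any regularity, we have located the critical range only within $[1,4]$. The proofs are planar, and we have not treated curved windows other than ellipses.

*Exact and approximate invariance.* The bounds concern exact invariance, as does [4, Theorem 7]. Fine stripes have nearly the same histogram on every unit disc. An approximate version would therefore need quantitative control of the response.

*Bisecting sets.* Lemma 6 involves only one threshold. Suppose a set bisects every unit disc, as in the question of [5]. Then its boundary has infinite length in every disc of radius greater than $2$. Otherwise we could truncate the set far away, place the origin near the centre of that disc but off the boundary, and apply Lemma 6 with $R=1$.
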